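\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,mathtools,bm}
\usepackage{hyperref}

\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\Prob}{\operatorname{\mathbb P}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cell}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Hypergraphon Mean Field Games by a Single Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Cui, KhudaBukhsh and Koeppl that hypergraphon mean field games approximate games on large multi-layer hypergraphs and provide approximate Nash equilibria for them. The proof runs the entire continuum of mean field agents on the random numbers of the finite game. One scalar recursion then controls the population, the neighborhoods and a deviating agent together. We recover all approximation results of the original work, including the convergence rate, the uniformity over deviations and the discounted infinite horizon. The approximate Nash property turns out to need no regularity of the hypergraphon or of the equilibrium policy. For completeness, we also prove existence of equilibria directly.
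\end{abstract}

\maketitle

\begin{quotation}
When many selfish agents interact in groups, their equilibria are out of computational reach, and one solves a limiting game with a continuum of agents instead. This is justified only if the limiting solution performs well in the finite system. We verify this by simulating both systems with the same random numbers. An agent and its limiting counterpart part ways with a probability controlled by the difference between their surroundings. That difference is in turn controlled by the fraction of agents that have already parted ways. The approximation theory follows by combining these two observations.
\end{quotation}

\section{\label{sec:intro}Introduction}

Mean field games \cite{huang,lasry} replace a large population of competing agents by its state distribution, and their solutions give approximate Nash equilibria for finite populations, also in discrete time \cite{saldi}. For agents on large graphs, results of this kind have been obtained through graphon limits \cite{cui,fabian,lacker,zhou,amini}. Cui, KhudaBukhsh and Koeppl \cite{ckk}, abbreviated CKK below, treated interactions in groups by means of hypergraphons \cite{elek,zhao}. Their main results state that the finite game converges to the hypergraphon game, both for the population and for almost every deviating agent. The approximate Nash property follows from this.

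The proof of CKK, which extends that of Cui and Koeppl \cite{cui}, is the only one we know for hypergraphs. It compares distributions. A telescoping argument first reduces product measures to a single factor. An induction in time then splits the population error into five terms. A second induction, with a further decomposition, handles the deviating agent and discards an exceptional set of agents at each step.

In this work, we compare trajectories instead. Coupling interacting particles to independent limit particles is the classical method presented by Sznitman \cite{sznitman}, and Cecchin and Fischer \cite{cecchin} applied it to finite-state mean field games. The two arguments closest to ours also attach one auxiliary process to each vertex. Bayraktar, Chakraborty and Wu \cite{bayraktar} couple the $i$-th of $N$ diffusions to the graphon particle with label $i/N$. Keliger and Horv\'ath \cite{keliger} couple uncontrolled Markov processes on hypergraphs to independent processes driven by an $N$-dependent mean field. To reach the continuum from such a coupling, one needs an additional comparison between $N$ auxiliary laws and a continuum of laws.

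We avoid this comparison by letting \emph{all} labels in the $i$-th subinterval of $[0,1]$ share the noise of agent $i$. Every label then has exactly its mean field law, while two randomly chosen labels evolve independently except with probability $1/N$. This choice is related to the use of one random label per subinterval by Lacker and Soret \cite{lacker} and by Zhou et al.\ \cite{zhou}, who obtain approximate equilibria for possibly discontinuous graphons. It is also a stochastic analogue of Medvedev's comparison of step functions with continuum solutions \cite{medvedev}.

We make three contributions: (i) We prove Theorems~2 and~3 and Corollaries~1 and~2 of CKK from one coupling and one recursion. Products of all orders are treated at once, no intermediate system appears, and exceptional agents are discarded only at the end. (ii) The same argument gives the approximate Nash property for measurable hypergraphons and policies, with a rate for finite horizons. (iii) We include a direct existence proof along the classical lines of Jovanovic and Rosenthal \cite{jovanovic}; see also Ref.~\onlinecite{zhou} for graphons. It is independent of the rest and contains our only appeal to an outside result, the Kakutani--Fan--Glicksberg theorem.

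Section~\ref{sec:model} recalls the model. Section~\ref{sec:theo} states the results, numbered as their counterparts in CKK, and the Appendix contains the complete proofs.

\textit{Notation. For a finite set $\mathbb A$, let $\mathcal P(\mathbb A)$ and $\mathcal B(\mathbb A)$ be the probability and sub-probability vectors on $\mathbb A$. The norm $\lVert\cdot\rVert$ of a finite array is the sum of the absolute values of its entries. Put $[k]\coloneqq\{1,\ldots,k\}$ and $\mathbb I\coloneqq[0,1]$. We split $\mathbb I$ into the cells $I^N_1\coloneqq[0,\frac1N]$ and $I^N_i\coloneqq(\frac{i-1}N,\frac iN]$ for $2\le i\le N$, and write $\cell\alpha$ for the index of the cell containing $\alpha$. The non-empty subsets of a set $A$ form $r(A)$, and the non-empty proper subsets of $[k]$ form $r_<[k]$. Measurable means Borel measurable.}

\section{\label{sec:model}Mathematical Model}

Fix integers $k_1,\ldots,k_D\ge2$. For each $N$ we are given a hypergraph on $[N]$ with $D$ layers, where layer $d$ is a family $E^N_d$ of $k_d$-element subsets of $[N]$.

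A $k$-uniform hypergraphon is a measurable map $\mathbb I^{r_<[k]}\to\mathbb I$ that is symmetric, i.e.\ invariant under the permutations of coordinates induced by permutations of $[k]$. We call the coordinates $\alpha_1,\ldots,\alpha_k$ indexed by singletons the vertex coordinates. The step-hypergraphon $W^N_d$ equals $1$ if $\{\cell{\alpha_1},\ldots,\cell{\alpha_{k_d}}\}\in E^N_d$ and $0$ otherwise. The cut norm \cite{zhao} of a bounded symmetric function $V$ is
\begin{align}\label{eq:cut}
\lVert V\rVert_\square\coloneqq\sup_{u_1,\ldots,u_k}\Big|\int_{\mathbb I^{r_<[k]}}V(\bm\alpha)\prod_{j=1}^k u_j\big(\bm\alpha_{r([k]\setminus\{j\})}\big)\dd\bm\alpha\Big|,
\end{align}
where the $u_j\colon\mathbb I^{r([k-1])}\to\mathbb I$ are measurable and symmetric. We fix a $k_d$-uniform hypergraphon $W_d$ for each layer.

\begin{assumption}\label{ass:W}
For every $d\in[D]$, $\lVert W^N_d-W_d\rVert_\square\to0$ as $N\to\infty$.
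\end{assumption}

Let $w_d,w^N_d\colon\mathbb I^{k_d}\to\mathbb I$ be obtained from $W_d,W^N_d$ by integrating out all coordinates other than the vertex coordinates.

\subsection{Finite Hypergraph Game}

The state space $\mathbb X$ and the action space $\mathbb U$ are finite. Time runs over $\mathbb T=\{0,\ldots,T-1\}$ with discount factor $\gamma\in(0,1]$, or over $\mathbb T=\mathbb N_0$ with $\gamma\in(0,1)$. A policy is an element of $\Pi\coloneqq\mathcal P(\mathbb U)^{\mathbb T\times\mathbb X}$. Transition kernels $P_t(\cdot\mid x,u,\nu)$ and rewards $R_t(x,u,\nu)$ depend on a neighborhood $\nu\in\mathcal N\coloneqq\prod_{d\in[D]}\mathcal B(\mathbb X^{k_d-1})$.

Under a profile $\sigma=(\sigma^1,\ldots,\sigma^N)\in\Pi^N$, the initial states $X^i_0\sim\mu_0$ are independent. Given the past, the agents independently draw
\begin{align}
U^i_t\sim\sigma^i_t(\cdot\mid X^i_t),\qquad X^i_{t+1}\sim P_t(\cdot\mid X^i_t,U^i_t,\nu^{N,i}_t),
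\end{align}
where the neighborhood of agent $i$ has the components
\begin{align}
\nu^{N,i}_{t,d}\coloneqq\frac1{N^{k_d-1}}\sum_{\mathbf m\in[N]^{k_d-1}}\mathbf 1_{E^N_d}(\{i,m_1,\ldots,m_{k_d-1}\})\,\delta_{(X^{m_1}_t,\ldots,X^{m_{k_d-1}}_t)}.
\end{align}
Agent $i$ maximizes $J^N_i(\sigma)\coloneqq\E\sum_{t\in\mathbb T}\gamma^tR_t(X^i_t,U^i_t,\nu^{N,i}_t)$. We write $(\sigma^{-i},\hat\pi)$ for the profile in which agent $i$ deviates to $\hat\pi$. The exploitability of agent $i$ is
\begin{align}
e^N_i(\sigma)\coloneqq\sup_{\hat\pi\in\Pi}J^N_i(\sigma^{-i},\hat\pi)-J^N_i(\sigma)\ge0 .
\end{align}

\begin{definition}
A profile $\sigma$ is an $(\varepsilon,p)$-Nash equilibrium if $e^N_i(\sigma)\le\varepsilon$ for at least $\lfloor(1-p)N\rfloor$ agents $i$.
\end{definition}

\subsection{Hypergraphon Mean Field Game}

In the limit, agents carry labels $\alpha\in\mathbb I$. Let $\bm\Pi$ be the set of measurable families $\bm\pi=(\pi^\alpha)_{\alpha\in\mathbb I}$ of policies. A mean field $\bm\mu$ is a family of distributions $\mu^\alpha_t\in\mathcal P(\mathbb X)$, measurable in $\alpha$. It generates the deterministic neighborhoods
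\begin{align}\label{eq:nu}
\nu^\alpha_{t,d}(\mathbf x)\coloneqq\int_{\mathbb I^{k_d-1}}w_d(\alpha,\bm\beta)\prod_{a=1}^{k_d-1}\mu^{\beta_a}_t(x_a)\dd\bm\beta,\qquad\mathbf x\in\mathbb X^{k_d-1}.
\end{align}
An agent with label $\alpha$ and policy $\tau\in\Pi$ follows
\begin{align}\label{eq:agent}
X_0\sim\mu_0,\qquad U_t\sim\tau_t(\cdot\mid X_t),\qquad X_{t+1}\sim P_t(\cdot\mid X_t,U_t,\nu^\alpha_t)
\end{align}
and earns $J^{\bm\mu}_\alpha(\tau)\coloneqq\E\sum_{t\in\mathbb T}\gamma^tR_t(X_t,U_t,\nu^\alpha_t)$. The mean field $\bm\mu=\Psi(\bm\pi)$ induced by $\bm\pi\in\bm\Pi$ is defined recursively in $t$: $\mu^\alpha_t$ is the law of $X_t$ in \eqref{eq:agent} for $\tau=\pi^\alpha$.

\begin{definition}
A pair $(\bm\pi,\bm\mu)$ is a hypergraphon mean field equilibrium (HMFE) if $\bm\mu=\Psi(\bm\pi)$ and $\pi^\alpha$ maximizes $J^{\bm\mu}_\alpha$ for every $\alpha\in\mathbb I$.
\end{definition}

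We split the Lipschitz assumption of CKK in two, since its second half is needed only to evaluate the limit at the particular labels $i/N$.

\begin{assumption}\label{ass:Lip}
For all $t,x,u$, the maps $\nu\mapsto P_t(\cdot\mid x,u,\nu)$ and $\nu\mapsto R_t(x,u,\nu)$ are Lipschitz with constants $L_P$ and $L_R$, and $|R_t|\le M_R$.
\end{assumption}

\begin{assumption}\label{ass:LipW}
There is a partition of $\mathbb I$ into $B$ intervals on each of which all maps $\alpha\mapsto w_d(\alpha,\bm\beta)$ are $L_W$-Lipschitz.
\end{assumption}

The bound $M_R$, which CKK also use, is automatic for finite horizons. Assumption~\ref{ass:LipW} covers Lipschitz hypergraphons as well as the block-wise Lipschitz ones of Remark~1 in CKK.

\section{\label{sec:theo}Theoretical Results}

\subsection{Existence of equilibria}

Equilibria exist for arbitrary measurable hypergraphons.

\begin{theorem}\label{thm:existence}
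If Assumption~\ref{ass:Lip} holds, the game has an HMFE.
\end{theorem}

\subsection{Approximation properties}

Fix $\bm\pi\in\bm\Pi$, its mean field $\bm\mu=\Psi(\bm\pi)$, and for each $N$ a profile $\sigma\in\Pi^N$. All errors will be measured by
\begin{align}\label{eq:Delta}
\Delta^N_t\coloneqq\frac1{\sqrt N}+\sum_{d\in[D]}\lVert W^N_d-W_d\rVert_\square+\sum_{s\le t}\int_{\mathbb I}\lVert\sigma^{\cell\alpha}_s-\pi^\alpha_s\rVert\dd\alpha .
\end{align}
We say that the profiles \emph{approximate} $\bm\pi$ if the last sum tends to zero for each $t$. Under Assumption~\ref{ass:W}, we then have $\Delta^N_t\to0$. There are two main examples.
\begin{enumerate}
\item[(a)] \emph{The setting of CKK.} Each map $\alpha\mapsto\pi^\alpha_t$ is $L_\pi$-Lipschitz between at most $D_\pi$ discontinuities, and $\sigma^i=\pi^{i/N}$. At most $D_\pi$ cells contain a discontinuity, so each integral in \eqref{eq:Delta} is at most $(L_\pi+2|\mathbb X|D_\pi)/N$.
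\item[(b)] \emph{Cell averages.} The policy $\bm\pi$ is arbitrary, and $\sigma^i=N\int_{I^N_i}\pi^\alpha\dd\alpha$. The integrals tend to zero because averaging over cells is a contraction of $L^1(\mathbb I)$ and converges to the identity on the dense subspace of continuous functions.
\end{enumerate}

From now on, $C$ denotes a constant that may change from line to line. It depends only on $|\mathbb X|$, $k_1,\ldots,k_D$, the constants in the assumptions, the time $t$ and the order $n$ below. In particular, it is independent of $N$, labels, test functions and deviations.

The first result concerns the population. Let $\mu^{N,\alpha}_t\coloneqq\delta_{X^{\cell\alpha}_t}$ be the empirical mean field. For $f\colon\mathbb X^n\times\mathbb I^n\to\mathbb R$ put
\begin{align}
\bm\mu_t^{\otimes n}(f)\coloneqq\int_{\mathbb I^n}\sum_{\mathbf x\in\mathbb X^n}f(\mathbf x,\bm\beta)\prod_{a=1}^n\mu^{\beta_a}_t(x_a)\dd\bm\beta,
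\end{align}
and define $(\bm\mu^N_t)^{\otimes n}(f)$ in the same way.

\begin{theorem}\label{thm:muconv}
Let Assumption~\ref{ass:Lip} hold, and let $t\in\mathbb T$, $n\in\mathbb N$. For all $i\in[N]$, $\hat\pi\in\Pi$ and measurable $f$ with $|f|\le M_f$, we have under the profile $(\sigma^{-i},\hat\pi)$ that
\begin{align}\label{eq:muconv}
\E\big|(\bm\mu^N_t)^{\otimes n}(f)-\bm\mu_t^{\otimes n}(f)\big|\le CM_f\Delta^N_t .
\end{align}
\end{theorem}

In setting (a), the right-hand side is of order $N^{-1/2}+\sum_d\lVert W^N_d-W_d\rVert_\square$, which is the rate given by CKK.

\begin{remark}
The statement of Theorem~2 in CKK lists only Assumption~\ref{ass:W}, but its proof uses $L_P$, as ours does. Some such hypothesis is necessary. On complete graphs, with $W_1\equiv1$, finite neighborhoods have mass $1-1/N$ and limiting ones have mass $1$. A kernel that moves to one state if the mass is $1$, and to another state otherwise, separates the two systems at time $1$.
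\end{remark}

The second result concerns the deviating agent. We say that numbers $a^N_i\ge0$ \emph{vanish for almost all agents} if, for any $\varepsilon,p>0$ and all large $N$, we have $a^N_i<\varepsilon$ for at least $\lfloor(1-p)N\rfloor$ indices $i$. By Markov's inequality, this holds whenever $\frac1N\sum_ia^N_i\to0$. Let $\hat X^\alpha_t$ be the state process \eqref{eq:agent} with label $\alpha$ and policy $\hat\pi$.

\begin{theorem}\label{thm:xconv}
Let Assumption~\ref{ass:Lip} hold, and let $t\in\mathbb T$. There are measurable functions $\eta^N_t\ge0$ on $\mathbb I$ with $\int_{\mathbb I}\eta^N_t\dd\alpha\le C\Delta^N_t$ and the following property. For all $i\in[N]$, $\alpha\in I^N_i$, $\hat\pi\in\Pi$ and all $h\colon\mathbb X\times\mathcal N\to[-M_h,M_h]$ that are $L_h$-Lipschitz in $\nu$, we have under the profile $(\sigma^{-i},\hat\pi)$ that
\begin{align}\label{eq:xconv}
\big|\E h(X^i_t,\nu^{N,i}_t)-\E h(\hat X^\alpha_t,\nu^\alpha_t)\big|\le(M_h+L_h)\,\eta^N_t(\alpha).
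\end{align}
If Assumption~\ref{ass:LipW} holds as well, then $\frac1N\sum_i\eta^N_t(i/N)\le C\Delta^N_t$.
\end{theorem}

Thus, under all three assumptions and in setting (a), the left-hand side of \eqref{eq:xconv} at $\alpha=i/N$ vanishes for almost all agents, uniformly over $\hat\pi$ and over all $h$ with given $M_h,L_h$. This is Theorem~3 of CKK, whose claim about functions of the state alone is the case $L_h=0$. Taking rewards as test functions gives the game-theoretic consequences.

\begin{corollary}\label{coro:jconv}
Let Assumptions~\ref{ass:W}--\ref{ass:LipW} hold, and let the profiles $\sigma$ approximate $\bm\pi$. Then $\sup_{\hat\pi\in\Pi}\big|J^N_i(\sigma^{-i},\hat\pi)-J^{\bm\mu}_{i/N}(\hat\pi)\big|$ vanishes for almost all agents.
\end{corollary}

\begin{corollary}\label{coro:nash}
Let Assumptions~\ref{ass:W} and \ref{ass:Lip} hold, let $(\bm\pi,\bm\mu)$ be an HMFE, and let the profiles $\sigma$ approximate $\bm\pi$. Then $\frac1N\sum_ie^N_i(\sigma)\to0$. In particular, for any $\varepsilon,p>0$, the profile $\sigma$ is an $(\varepsilon,p)$-Nash equilibrium for all large $N$. For a finite horizon $T$, we have $\frac1N\sum_ie^N_i(\sigma)=O(\Delta^N_{T-1})$.
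\end{corollary}

In setting (a), these contain the two corollaries of CKK. Setting (b) lets us apply Corollary~\ref{coro:nash} to the equilibrium of Theorem~\ref{thm:existence}, whose policy is only known to be measurable.

\section{\label{sec:concl}Conclusion}

We have reduced the approximation theory of hypergraphon mean field games to bounding one number per time step, the expected fraction of labels that disagree with their finite agent. Higher-order interactions enter only through union bounds and a polarization identity, and a deviating agent is simply a policy error on a set of labels of measure $1/N$. Our constants grow exponentially in time, and the normalization is that of dense hypergraphs. It would be interesting to see whether the coupling gives bounds uniform in time for mixing dynamics, and whether it extends to sparse hypergraphs.

\appendix

\section{Proofs}

The proofs of the approximation results begin in Appendix~\ref{app:main} and do not use Theorem~\ref{thm:existence}.

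\subsection{Proof of Theorem~\ref{thm:existence}}

We use the Kakutani--Fan--Glicksberg theorem \cite{fan,glicksberg}: if $\mathbb K$ is a non-empty compact convex subset of a Hausdorff locally convex space, and $\Gamma\colon\mathbb K\to2^{\mathbb K}$ has non-empty convex values and a closed graph, then $m\in\Gamma(m)$ for some $m$.

\begin{proof}
Let $\mathbb K$ consist of all sequences $m=(m_t)_{t\in\mathbb T}$ in $L^2(\mathbb I;\mathbb R^{\mathbb X\times\mathbb U})$ with $m^\alpha_t\in\mathcal P(\mathbb X\times\mathbb U)$ for almost every $\alpha$. With the product of the weak topologies, $\mathbb K$ is convex, compact and metrizable. Let $\nu^\alpha_t[m]$ be the neighborhood \eqref{eq:nu} generated by the state marginals of $m$. For every fixed $\alpha$ it is continuous in $m$. Indeed, this is clear if $w_d(\alpha,\cdot)$ is a linear combination of indicators of boxes, and approximating $w_d(\alpha,\cdot)$ in $L^1$ by such functions approximates \eqref{eq:nu} uniformly in $m$.

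Define action values by
\begin{align*}
Q^\alpha_t(x,u)=R_t(x,u,\nu^\alpha_t[m])+\gamma\sum_yP_t(y\mid x,u,\nu^\alpha_t[m])\max_vQ^\alpha_{t+1}(y,v)
\end{align*}
with $Q^\alpha_T=0$. For the infinite horizon, take the limit $T\to\infty$, which is uniform in $(\alpha,m)$. The gaps $A^\alpha_t[m](x,u)\coloneqq\max_vQ^\alpha_t(x,v)-Q^\alpha_t(x,u)\ge0$ are then bounded, measurable in $\alpha$ and continuous in $m$. By telescoping, any policy earns
\begin{align*}
\E\max_vQ^\alpha_0(X_0,v)-\sum_{t\in\mathbb T}\gamma^t\E A^\alpha_t[m](X_t,U_t)
\end{align*}
against $\nu^\alpha[m]$. Hence a policy that almost surely incurs no gap is optimal.

Let $\Gamma(m)$ be the set of $\tilde m\in\mathbb K$ such that, for all $t$ and almost all $\alpha$,
\begin{enumerate}
\item[(i)] the state marginal of $\tilde m^\alpha_t$ is $\mu_0$ if $t=0$, and $\sum_{x,u}m^\alpha_{t-1}(x,u)P_{t-1}(\cdot\mid x,u,\nu^\alpha_{t-1}[m])$ if $t\ge1$;
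\item[(ii)] $\sum_{x,u}\tilde m^\alpha_t(x,u)A^\alpha_t[m](x,u)=0$.
\end{enumerate}
This set is convex. It is non-empty, since we may pair each state with its first zero-gap action in a fixed ordering of $\mathbb U$. Along a convergent sequence of pairs $(m,\tilde m)$ in the graph, the factors $P_{t-1}$ and $A_t$ converge boundedly and pointwise in $\alpha$, hence strongly in $L^2$, while $m$ and $\tilde m$ converge weakly. So (i) and (ii), tested against bounded functions of $\alpha$, pass to the limit. The graph is therefore closed, and $\Gamma$ has a fixed point $m$.

Choose a measurable version of $m$ with values in $\mathcal P(\mathbb X\times\mathbb U)$, and a measurable null set $S$ outside of which (i) and (ii) hold with $\tilde m=m$. If $\alpha\notin S$ and $x$ has positive mass under $m^\alpha_t$, let $\pi^\alpha_t(\cdot\mid x)$ be the conditional law of the action given $x$. Otherwise let it select the first zero-gap action. Let $\mu^\alpha_t$ be the state law of an agent playing $\pi^\alpha$ against $\nu^\alpha[m]$. For $\alpha\notin S$, this agent has state-action laws $m^\alpha_t$, by (i) and induction. Hence $\bm\mu$ generates the neighborhoods $\nu^\alpha[m]$ for every $\alpha$, so that $\bm\mu=\Psi(\bm\pi)$. Finally, no label incurs a gap, by (ii) outside $S$ and by construction on $S$.
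\end{proof}

\subsection{\label{app:main}Proof of Theorem~\ref{thm:muconv}}

The cut norm is used only once. Let $\tilde\nu^\alpha_t$ be given by \eqref{eq:nu} with $w^N_d$ in place of $w_d$, and put $b_t(\alpha)\coloneqq\lVert\tilde\nu^\alpha_t-\nu^\alpha_t\rVert$. This function is deterministic and does not depend on the profile.

\begin{lemma}\label{lem:cut}
We have $\int_{\mathbb I}b_t\dd\alpha\le C\sum_d\lVert W^N_d-W_d\rVert_\square$.
\end{lemma}

\begin{proof}
Fix $d$, write $k=k_d$ and $V=W^N_d-W_d$, and consider the symmetric multilinear form $\Lambda(g_1,\ldots,g_k)\coloneqq\int V(\bm\alpha)\prod_jg_j(\alpha_j)\dd\bm\alpha$. For $g\colon\mathbb I\to\mathbb I$, the choice $u_j=\prod_{l\ne j}g(\alpha_l)^{1/(k-1)}$ in \eqref{eq:cut} gives $|\Lambda(g,\ldots,g)|\le\lVert V\rVert_\square$. By inclusion-exclusion,
\begin{align*}
k!\,\Lambda(g_1,\ldots,g_k)=\sum_{S\subseteq[k]}(-1)^{k-|S|}\Lambda(g_S,\ldots,g_S),\qquad g_S\coloneqq\sum_{j\in S}g_j .
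\end{align*}
If all $g_j$ take values in $\mathbb I$, then so does $g_S/k$, and thus $|\Lambda(g_1,\ldots,g_k)|\le(2k)^k\lVert V\rVert_\square$. Each entry $\phi(\alpha)=\tilde\nu^\alpha_{t,d}(\mathbf x)-\nu^\alpha_{t,d}(\mathbf x)$ satisfies $\int g_1\phi\dd\alpha=\Lambda(g_1,\ldots,g_k)$ with $g_{a+1}(\beta)=\mu^\beta_t(x_a)$. Taking for $g_1$ the indicators of $\{\phi>0\}$ and $\{\phi<0\}$ gives $\int|\phi|\dd\alpha\le2(2k)^k\lVert V\rVert_\square$. Now sum over $\mathbf x$ and $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:muconv}]
Write $\hat\sigma\coloneqq(\sigma^{-i},\hat\pi)$ and $P^\tau_t(x,\nu)\coloneqq\sum_u\tau_t(u\mid x)P_t(\cdot\mid x,u,\nu)$.

\emph{The coupling.} Identify $\mathbb X$ with $\{1,\ldots,|\mathbb X|\}$, and for $\lambda\in\mathcal P(\mathbb X)$ let $G(\lambda,\xi)\coloneqq\min\{x:\xi\le\lambda(1)+\cdots+\lambda(x)\}$. If $\xi$ is uniform on $\mathbb I$, then $G(\lambda,\xi)$ has law $\lambda$. Moreover, $G(\lambda,\xi)\ne G(\lambda',\xi)$ has probability at most $|\mathbb X|\,\lVert\lambda-\lambda'\rVert$, since $\xi$ must fall between two corresponding partial sums.

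Take independent variables $X^j_0\sim\mu_0$ and $\xi^j_t\sim\mathrm{Unif}(\mathbb I)$. For every agent $j$, label $\alpha\in I^N_j$ and policy $\tau$, set $Y^{\alpha,\tau}_0\coloneqq X^j_0$ and
\begin{align*}
X^j_{t+1}\coloneqq G\big(P^{\hat\sigma^j}_t(X^j_t,\nu^{N,j}_t),\,\xi^j_t\big),\qquad
Y^{\alpha,\tau}_{t+1}\coloneqq G\big(P^{\tau}_t(Y^{\alpha,\tau}_t,\nu^\alpha_t),\,\xi^j_t\big).
\end{align*}
Then $X$ is the state process of the finite game under $\hat\sigma$, and $Y^{\alpha,\tau}$ is the state process \eqref{eq:agent}. In particular, $Y^\alpha_t\coloneqq Y^{\alpha,\pi^\alpha}_t$ has law $\mu^\alpha_t$. It is a measurable function of $\alpha$ and of the variables $X^j_0,\xi^j_0,\xi^j_1,\ldots$ of agent $j=\cell\alpha$ alone, so labels in different cells are independent. Define
\begin{align*}
q_t\coloneqq\int_{\mathbb I}\Prob\big(X^{\cell\alpha}_t\ne Y^\alpha_t\big)\dd\alpha,\qquad
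\rho_t(\alpha)\coloneqq\E\lVert\nu^{N,\cell\alpha}_t-\nu^\alpha_t\rVert .
\end{align*}

\emph{Neighborhoods control disagreement.} If $X^j_s=Y^{\alpha,\tau}_s$, the two distributions passed to $G$ differ by at most $\lVert\hat\sigma^j_s-\tau_s\rVert+L_P\lVert\nu^{N,j}_s-\nu^\alpha_s\rVert$, and $\xi^j_s$ is independent of all states at time $s$. Summing over the time of the first disagreement gives, for $\alpha\in I^N_j$,
\begin{align}\label{eq:one}
\Prob\big(X^j_t\ne Y^{\alpha,\tau}_t\big)\le|\mathbb X|\sum_{s<t}\Big(\lVert\hat\sigma^j_s-\tau_s\rVert+L_P\,\rho_s(\alpha)\Big).
\end{align}

\emph{Disagreement controls neighborhoods.} By scaling, let $|f|\le1$. Put $Z(\bm\beta)\coloneqq f(Y^{\beta_1}_t,\ldots,Y^{\beta_n}_t,\bm\beta)$ and $\bar Z\coloneqq\int_{\mathbb I^n}Z(\bm\beta)\dd\bm\beta$. We use three union bounds.
\begin{itemize}
\item Replacing each $Y^{\beta_a}_t$ by $X^{\cell{\beta_a}}_t$ turns $\bar Z$ into $(\bm\mu^N_t)^{\otimes n}(f)$. Hence $\E|(\bm\mu^N_t)^{\otimes n}(f)-\bar Z|\le2nq_t$.
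\item The covariance of $Z(\bm\beta)$ and $Z(\bm\beta')$ is at most $1$, and it is zero unless some $\beta_a$ shares a cell with some $\beta'_{a'}$. Hence $\bar Z$ has variance at most $n^2/N$.
\item We have $\E Z(\bm\beta)=\sum_{\mathbf x}f(\mathbf x,\bm\beta)\prod_a\mu^{\beta_a}_t(x_a)$ unless two coordinates of $\bm\beta$ share a cell. Hence $|\E\bar Z-\bm\mu_t^{\otimes n}(f)|\le2\binom n2/N$.
\end{itemize}
Together they give
\begin{align}\label{eq:two}
\E\big|(\bm\mu^N_t)^{\otimes n}(f)-\bm\mu_t^{\otimes n}(f)\big|\le2nq_t+\frac{2n^2}{\sqrt N}.
\end{align}
For $n=k_d-1$ and $f(\mathbf y,\bm\beta)=\mathbf 1_{\{\mathbf x\}}(\mathbf y)\,w^N_d(\alpha,\bm\beta)$, the two terms on the left are $\nu^{N,\cell\alpha}_{t,d}(\mathbf x)$ and $\tilde\nu^\alpha_{t,d}(\mathbf x)$. Summing over $\mathbf x$ and $d$, we obtain for every $\alpha$
\begin{align}\label{eq:three}
\rho_t(\alpha)\le C\big(q_t+N^{-1/2}\big)+b_t(\alpha).
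\end{align}

\emph{The recursion.} Insert \eqref{eq:three} into \eqref{eq:one} with $\tau=\pi^\alpha$, and integrate over $\alpha$. Since $\hat\sigma$ and $\sigma$ differ on one cell only, each policy integral exceeds its counterpart in \eqref{eq:Delta} by at most $2|\mathbb X|/N$. With Lemma~\ref{lem:cut},
\begin{align*}
q_t\le C\Big(\Delta^N_t+\sum_{s<t}q_s\Big).
\end{align*}
As $q_0=0$ and $\Delta^N_t$ is non-decreasing in $t$, induction gives $q_t\le C\Delta^N_t$. Now \eqref{eq:muconv} follows from \eqref{eq:two}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:xconv}}

\begin{proof}
Keep the coupling, and realize $\hat X^\alpha$ as $Y^{\alpha,\hat\pi}$. The left-hand side of \eqref{eq:xconv} is at most
\begin{align*}
2M_h\Prob\big(X^i_t\ne Y^{\alpha,\hat\pi}_t\big)+L_h\,\rho_t(\alpha).
\end{align*}
For $j=i$ and $\tau=\hat\pi$, the policy term in \eqref{eq:one} is zero. Hence \eqref{eq:one}, \eqref{eq:three} and $q_s\le C\Delta^N_t$ for $s\le t$ give \eqref{eq:xconv} with
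\begin{align*}
\eta^N_t(\alpha)\coloneqq C\Big(\Delta^N_t+\sum_{s\le t}b_s(\alpha)\Big).
\end{align*}
This function does not depend on the deviation, and Lemma~\ref{lem:cut} bounds its integral.

Now let Assumption~\ref{ass:LipW} hold. Since $\tilde\nu^\alpha_s$ is constant on cells, $|b_s(i/N)-b_s(\alpha)|\le\lVert\nu^{i/N}_s-\nu^\alpha_s\rVert$ for $\alpha\in I^N_i$. This is at most $DL_W/N$ if $I^N_i$ lies within one of the $B$ intervals, and at most $2D$ on the fewer than $B$ remaining cells. Therefore $\frac1N\sum_ib_s(i/N)\le\int_{\mathbb I}b_s\dd\alpha+D(L_W+2B)/N$, which proves the last claim.
\end{proof}

\subsection{Proof of Corollary~\ref{coro:jconv}}

\begin{proof}
Apply \eqref{eq:xconv} to $h(x,\nu)=\sum_u\hat\pi_t(u\mid x)R_t(x,u,\nu)$ and sum over time. For all $\alpha\in I^N_i$ and $\hat\pi\in\Pi$,
\begin{align}\label{eq:J}
\big|J^N_i(\sigma^{-i},\hat\pi)-J^{\bm\mu}_\alpha(\hat\pi)\big|\le\eta^N(\alpha)\coloneqq\sum_{t\in\mathbb T}\gamma^t\min\big\{2M_R,\,(M_R+L_R)\,\eta^N_t(\alpha)\big\}.
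\end{align}
By Theorem~\ref{thm:xconv}, the integral of $\eta^N$ is at most $\sum_t\gamma^t\min\{2M_R,C_t\Delta^N_t\}$, with constants $C_t$ independent of $N$. This tends to zero by dominated convergence. Under Assumption~\ref{ass:LipW}, a bound of the same form holds for $\frac1N\sum_i\eta^N(i/N)$, and Markov's inequality gives the claim.
\end{proof}

\subsection{Proof of Corollary~\ref{coro:nash}}

\begin{proof}
Use \eqref{eq:J} once for an arbitrary $\hat\pi$ and once for $\hat\pi=\sigma^i$. Since $\pi^\alpha$ is optimal, every $\alpha\in I^N_i$ satisfies
\begin{align}\label{eq:gain}
e^N_i(\sigma)\le2\eta^N(\alpha)+J^{\bm\mu}_\alpha(\pi^\alpha)-J^{\bm\mu}_\alpha(\sigma^i).
\end{align}
Under the hypotheses of CKK, i.e.\ setting (a) with Assumption~\ref{ass:LipW}, the choice $\alpha=i/N$ gives $e^N_i(\sigma)\le2\eta^N(i/N)$, and we are done.

In general, consider the state-action laws at time $t$ in \eqref{eq:agent} under the policies $\pi^\alpha$ and $\sigma^i$. They differ by at most $\sum_{s\le t}\lVert\sigma^i_s-\pi^\alpha_s\rVert$, because drawing an action adds at most one such term and the common transition kernel does not increase distances. Integrating \eqref{eq:gain} over $\alpha$ therefore gives
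\begin{align*}
\frac1N\sum_{i\in[N]}e^N_i(\sigma)\le2\int_{\mathbb I}\eta^N\dd\alpha+M_R\sum_{t\in\mathbb T}\gamma^t\min\{2,\Delta^N_t\}.
\end{align*}
Neither \eqref{eq:J} nor the bound on $\int\eta^N$ uses Assumption~\ref{ass:LipW}. The right-hand side thus tends to zero as before, and it is $O(\Delta^N_{T-1})$ for a finite horizon. Markov's inequality yields the $(\varepsilon,p)$-Nash property.
\end{proof}

\end{document}
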